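\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Retraining-Free Quantum Automated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum automated learning (QAL) stores a trained model in a quantum
state. That state is expensive to prepare and cannot be copied, and
each prediction disturbs it. We prove that one copy can nevertheless
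serve an unlimited number of predictions. For any test sequence chosen
independently of the answers, a restoration step keeps the loss within
a prescribed margin of its initial value forever, at a fixed expected
cost per prediction. No spectral gap or mixing assumption is needed.
For training from the maximally mixed state, this cost is logarithmic
in the inverse survival probability of the training path. We also prove
a lower bound that matches, up to logarithmic factors, in the model
size, the number of predictions, the number of labels, and the margin.
The two bounds determine the worst-case amortized query cost of quantum
state repair: it grows linearly with the number of uses until that
number reaches the size of the state, and then stops growing. For
protocols that do not revisit earlier inputs, a user who adapts to the
answers can force the growth to continue.
\end{abstract}

\section{Introduction}

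In quantum automated learning (QAL), the outcome of training is an
$n$-qubit state, and a prediction is a measurement of that state chosen
by the test input \cite{Ye}. Training applies data-dependent filters
that succeed only with some probability. Wang and Liu \cite{WangLiu}
certify a floor $Z_\star$ on the survival probability of a training
path of length $T$, and apply fixed-point amplitude amplification
\cite{YLC} to obtain the model with failure probability $\delta$.

This produces one copy, which the first prediction may spoil. Serving
$N$ predictions by retraining takes
\begin{equation}
N\cdot O\!\left(TZ_\star^{-1/2}\log(1/\delta)\right)
\label{eq:retrain}
\end{equation}
filter calls, and $Z_\star$ can be exponentially small in $n$. Ye et
al.\ proposed reusing the measured state, with the support of a
gentle-measurement argument and numerical experiments \cite{Ye}. The
local-repeat costs of Ref.~\cite{WangLiu} take restoration after a
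measurement as an access assumption. Neither work determines how long a
model can be kept in service, or at what price.

We answer both questions. Suppose that there are $k$ labels and that
the loss may rise from $\tau$ to $\tau+\epsilon$. The optimal number of
queries per prediction is
\begin{equation}
\widetilde\Theta\!\left(
\frac{\sqrt{k(\tau+\epsilon)}}{\epsilon}\,
\min\{\cD,\;N\ln k\}\right).
\label{eq:law}
\end{equation}
Here $\cD\le n\ln2$ is the min-entropy deficit of the model. A model
trained from the maximally mixed state has $\cD\le\ln(1/Z_\star)$. The
tilde hides logarithms of $k$, $\cD$, and $1/\epsilon$, and none of
$N$. The upper bound holds for $N=\infty$, so the factor
$Z_\star^{-1/2}$ in Eq.~\eqref{eq:retrain} is paid only once. The lower
bound holds for $N$ up to an exponential in $\cD$. It covers protocols
with unlimited quantum memory that know all test inputs in advance and
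may postpone or batch their repairs.

The closest earlier result is the state repair procedure of Chiesa, Ma,
Spooner, and Zhandry \cite{CMSZ}, which builds on alternating
measurements \cite{MW} and was refined in Ref.~\cite{LMS}. Each repair
may lose a little accuracy. The losses add, so $N$ uses require
precision $\epsilon/N$ in every repair. Bitansky, Brakerski, and Kalai
obtained an unbounded number of uses at cost $\mathrm{poly}(t)$ for the
$t$th, and asked whether the cost can be independent of $t$
\cite[Remark~3.2]{BBK}. Exact restoration is known when the state has
its own verifier or is a unique gapped ground state
\cite{Farhi,ChenKing}. QAL operates in the opposite regime, with many
low-loss states. Recent work measures thermal states without disturbing
the ensemble \cite{JLL,ChenGilyen,CJLY}. For general observables, those
channels extract a weak signal with the correct thermal mean. We allow
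the sharp label measurement and start from an arbitrary state.

The construction combines known ingredients. Its auxiliary loss reading
follows slice sampling \cite{Neal} and filtered quantum Metropolis
methods \cite{Temme,Moussa}. Its repair is a Petz-type recovery realized
by a polar isometry \cite{Petz}, with the search schedule of
Ref.~\cite{BBHT}. What we add is a choice of filters for which the whole
round has an exact invariant state and a small expected cost on every
input. The lower bound is a potential argument in the tradition of the
adversary method \cite{Ambainis}. It hides the model in a random
subspace, in the spirit of complexity-theoretic no-cloning
\cite{Aaronson}.

\section{QAL model and reuse protocols}
\label{sec:model}

The model occupies an $n$-qubit register $S$. An input $x$ specifies a
projective measurement $\{A_{x,y}\}_{y\in\mathbb Z_k}$ with $k\ge2$,
whose outcome is the predicted label. Training example
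$s\in\{1,\ldots,M\}$ specifies the projector $H_s$ onto its incorrect
labels. Write
\begin{equation}
\bar H=\frac1M\sum_{s=1}^MH_s,\qquad
\Xi=\sqrt{\bar H},\qquad
\cL(\rho)=\sqrt{\Tr(\bar H\rho)}.
\end{equation}
We call $\cL$ the root loss. Raising the loss from $\tau$ to
$\tau+\epsilon$ raises the root loss by
\begin{equation}
r=\sqrt{\tau+\epsilon}-\sqrt\tau
=\Theta\!\left(\epsilon/\sqrt{\tau+\epsilon}\right).
\label{eq:r}
\end{equation}
The deficit of the trained model $\rho_0$ is
$\cD=\ln(2^n\|\rho_0\|_\infty)$.

A \emph{loss query} applies the controlled unitary
\begin{equation}
O=\sum_s\ket s\!\bra s\otimes(\I-2H_s).
\end{equation}
One controlled pass over the training circuits implements it. A
\emph{prediction query} coherently adds the label of an input $x$ to an
ancilla, or subtracts it, modulo $k$.

\begin{definition}[Reuse protocol]
\label{def:reuse}
A reuse protocol receives one copy of $\rho_0$. It applies queries and
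instance-independent operations to $S$ and a private workspace, and may
use measurement results to decide whether to make another query. In
round $t=1,\ldots,N$ it presents $S$ to a user, who measures
$\{A_{x_t,y}\}_y$, keeps the outcome, and returns $S$ with a copy of the
outcome. Let $\rho_t$ be the state presented in round $t$, averaged over
all earlier outcomes. The protocol has \emph{tolerance} $r$ if
$\cL(\rho_t)\le\cL(\rho_0)+r$ for every $t$. Its \emph{cost} is the
expected total number of queries divided by $N$.
\end{definition}

A test sequence is \emph{predeclared} if it does not depend on the
outcomes. The protocol need not know it in advance, and independent
test examples are a special case. A sequence with \emph{feedback} may
depend on earlier outcomes. A protocol is \emph{streaming} if its
prediction queries in round $t$ use only $x_t$. The repair procedure of
Ref.~\cite{CMSZ} is streaming in this sense, and so is ours.

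Throughout, $C$ denotes a sufficiently large universal constant whose
value may change, and $\asymp$ denotes equality up to universal
positive factors.

\section{Lifetime guarantees and coherent restoration}
\label{sec:upper}

\subsection{Exact restoration step}

Fix a resolution parameter $b$. One round has three stages.
\begin{enumerate}
\item Measure $\Xi$ coarsely, with resolution about $1/b$. The reading
$u$ has a Kraus operator $F_u$ that is a function of $\bar H$.
\item Present the model and receive the label $y$.
\item Amplify a filter $K_u$ until it succeeds, reflecting about
$A_{x,y}$. Then discard $u$ and $y$.
\end{enumerate}
The filter $K_u$ is the window $F_u$ tilted toward lower loss by a
factor of about $e^{-b\Xi}$. The reflection about $A_{x,y}$ takes the
place of the initial-state reflection of Ref.~\cite{WangLiu}. The round
uses neither the training path nor the preparation circuit.

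\begin{theorem}[Exact restoration]
\label{thm:round}
Let $b\ge2$ be a power of two. There are filters $F_u,K_u$ and a
function $G$ of $\bar H$, with
\begin{equation}
C^{-1}e^{-2b\Xi}\le G\le Ce^{-2b\Xi},
\label{eq:G}
\end{equation}
such that the channel $\Phi_x$ of one round has the following properties
for every test input $x$ and every state $\rho$.
\begin{enumerate}
\item[(i)] The presented state is independent of $x$ and gives $\bar H$
the same distribution as $\rho$ does.
\item[(ii)] The round halts with probability one. In expectation it
makes $O(\sqrt k\,b\log b)$ loss queries and $O(\sqrt k)$ prediction
queries.
\item[(iii)] $\Phi_x(G)=G$.
\item[(iv)] $\cL(\Phi_x(\rho))\le\cL(\rho)+C(\ln k)/b$.
\end{enumerate}
\end{theorem}

Given the reading $u$, the operator $G$ becomes a multiple of $K_u^2$.
The prediction and the repair then act as
\begin{equation}
K_u^2\ \longmapsto\ A_{x,y}K_u^2A_{x,y}
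\ \longmapsto\ K_uA_{x,y}K_u,
\end{equation}
and the sum over $y$ returns $K_u^2$. The cost is controlled by the
pinching inequality. The proof is in Appendix~\ref{app:round}.

\subsection{Learning quality at every round}

Property (iv) alone would give the familiar linear accumulation of
loss. Property (iii) caps that accumulation. Write $\Prob_\rho$ for the
distribution of $\Xi$ in the state $\rho$.

\begin{theorem}[Lifetime certificate]
\label{thm:life}
Repeat the round of Theorem~\ref{thm:round} on a predeclared test
sequence. For every $t\ge1$,
\begin{equation}
\cL(\rho_t)\le\cL(\rho_0)+\frac Cb\min\{\cD+\ln b,\;t\ln k\}.
\label{eq:life}
\end{equation}
Moreover, for all $a,h\ge0$,
\begin{equation}
\sqrt{\Prob_{\rho_t}[\Xi>a+h]}\le
\sqrt{\Prob_{\rho_0}[\Xi>a]}+Ce^{\cD/2-bh}.
\label{eq:tail}
\end{equation}
The bound $Ct(\ln k)/b$ in Eq.~\eqref{eq:life} also holds with feedback.
\end{theorem}

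The proof is in Appendix~\ref{app:life}. Its content is thermodynamic.
A channel that fixes $G$ can raise the loss only by producing entropy,
and the model has room for at most $\cD$ more.

For $0<r\le1$, tolerance $r$ is therefore attained at cost
\begin{equation}
O(\sqrt k\,b\log b),\qquad
b=\Theta\!\left(\frac{\min\{\cD+\ln(2/r),\;N\ln k\}}{r}\right).
\label{eq:upper}
\end{equation}
The first choice of $b$ works for all $N$ at once.

\subsection{Trained model and generalization}

We use two earlier results. First, let $K_\omega$ be the product of the
training contractions on a path $\omega$, and start from
$\sigma=\I/2^n$. On a path certified as in Ref.~\cite{WangLiu}, the
conditional model $\rho_\omega=K_\omega\sigma K_\omega^\dagger/Z_\omega$
has $Z_\omega\ge Z_\star$ and $\Tr(\bar H\rho_\omega)\le\tau$. The
amplified circuit returns a mixture that gives $\rho_\omega$ weight at
least $1-\delta$. Second, for $M$ independent training examples, with
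probability at least $1-\delta_{\rm gen}$ the population risk of every
state exceeds its training loss by at most
$\epsilon_{\rm gen}=\sqrt{4\ln(2^{n+1}/\delta_{\rm gen})/M}$
\cite[Theorem~3]{Ye}.

\begin{corollary}[One training run]
\label{cor:qal}
Assume these two events, let $0<\epsilon\le1-\tau$, and run the amplified
training circuit once. Its output can serve an infinite sequence of
independent test examples from the population so that each prediction is
wrong with probability at most
\begin{equation}
\tau+\epsilon+\delta+\epsilon_{\rm gen}.
\end{equation}
The expected cost of each prediction is $O(\sqrt k\,b\log b)$, with
\begin{equation}
b=O\!\left(\frac{\sqrt{\tau+\epsilon}}{\epsilon}
\ln\frac{2}{Z_\star\epsilon}\right).
\end{equation}
For an arbitrary initial state $\sigma$, the same holds with $Z_\star$
replaced by $2^{-n}$ in $b$.
\end{corollary}

Indeed, $\rho_\omega\le\I/(2^nZ_\star)$, so its deficit is at most
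$\ln(1/Z_\star)$. For any $\sigma$ it is at most $n\ln2$. Apply
Theorem~\ref{thm:life} to $\rho_\omega$ with $r$ from Eq.~\eqref{eq:r}.
By linearity, the rest of the mixture adds at most $\delta$ to the loss
in every round. The presented state is independent of the current test
example, so the error probability equals its population risk.

\subsection{Extensions to state repair}

Theorems~\ref{thm:round} and \ref{thm:life} use only that $\bar H$ is an
average of projectors. They therefore apply to the setting of
Ref.~\cite{CMSZ}, where $H_s$ tests whether an $n$-qubit prover fails
challenge $s$. For predeclared binary measurements, $N$ repairs with
total loss of value $\epsilon$ take
$\widetilde O(N\min\{n,N\}/\epsilon)$ queries. This gives the
time-independent cost asked for in Ref.~\cite{BBK}, for nonadaptive
queries and in the sense of Definition~\ref{def:reuse}: the cost is an
expectation, and the guarantee is a one-sided bound on the mean loss.

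The round also repairs erasures. Suppose that a known subsystem of
dimension $k$ is lost in place of stage 2. Replace it by half of a
maximally entangled pair, amplify $K_u$ while reflecting about that
pair, and discard the partner. This preserves $G$ at expected cost
$O(kb\log b)$; see Appendix~\ref{app:erasure}. The time-independent
bounds of Theorem~\ref{thm:life} thus survive any number of such
predeclared erasures.

\section{Resource analysis}
\label{sec:lower}

A general protocol need not repair the model after each prediction. It
could let damage accumulate until a coarse measurement detects it, or
repair many predictions with the same queries. The next theorem shows
that no such strategy improves Eq.~\eqref{eq:upper} by more than
logarithmic factors.

\begin{theorem}[Optimal cost of reuse]
\label{thm:lower}
Let $0\le\tau\le1/16$, $0<r\le1/200$, $k\ge2$, $N\ge C$, and
$n\ge C\ln(Nk/r)$. Put $\Lambda=\min\{n,N\ln k\}$. Suppose that a reuse
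protocol has tolerance $r$ on all $n$-qubit instances with initial loss
$\tau$ and a predeclared test sequence. Then on some such instance its
cost is at least
\begin{equation}
\frac{\sqrt k\,\Lambda}{C\,r\ln(k\Lambda)}.
\label{eq:lower}
\end{equation}
This holds even for $M=2$ and for commuting test measurements, all of
which the protocol may query at any time.
\end{theorem}

A protocol can adjoin idle maximally mixed qubits without changing the
deficit. The bound therefore holds with $\cD$ in place of $n$ for larger
models of deficit at most $\cD$, provided that $\cD\ge C\ln(Nk/r)$.
Together with Eq.~\eqref{eq:upper}, this proves Eq.~\eqref{eq:law} in
that range, with a gap of $O(\log(\Lambda/r)\log(k\Lambda))$. Some
restriction on $N$ is natural, since a protocol with sufficiently many
rounds can amortize complete tomography of its oracles.

The hard model consists of many short blocks. Its loss depends weakly
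on how many blocks are damaged, and the test inputs read one block
after another. A fully read block can be recovered only by a long
search, so repairs cannot be postponed. Each timely repair must resolve
the small loss contribution of a single block.
Appendix~\ref{app:lower} makes this precise.

The assumption of a predeclared sequence cannot simply be dropped. A
user who reacts to the answers can remove entropy from the model as
fast as the predictions produce it.

\begin{theorem}[Cost of feedback]
\label{thm:feedback}
Let $k=2$, and let $\tau,r,N,n$ be as in Theorem~\ref{thm:lower}. A
streaming protocol that has tolerance $r$ on all $n$-qubit instances
with initial loss $\tau$, for all test sequences with feedback, has cost
at least $N/(Cr)$ on some instance.
\end{theorem}

Theorem~\ref{thm:life} matches this bound up to a factor
$O(\log(N/r))$. For $n=\Theta(\log(N/r))$, feedback thus raises the
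optimal streaming cost from $\widetilde O(n/r)$ to
$\widetilde\Theta(N/r)$.

These statements count queries to ideal circuits. The round uses
$O(\log(bkM))$ ancillas and $\mathrm{poly}(b,\log M,\log k)$ further
gates per query. Exact invariance assumes exact rotation angles, and
noise during the repair is not modeled.

\section{Conclusion}

A single trained QAL model can answer an unlimited predeclared sequence
of test inputs with a uniform loss guarantee. The survival probability
of training enters polynomially once, and at most logarithmically
thereafter. The cost of restoration is optimal up to logarithmic
factors.

Two questions remain open. The lower bounds use a worst-case order of
test inputs and require the model to undergo each test measurement, so
independent inputs or indirect prediction might be cheaper. It is also
unknown whether a protocol that replays earlier inputs can resist
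feedback at bounded cost.

\appendix

\section{Restoration Step and Lifetime Certificate}
\label{app:round}

Parametrize an eigenvalue of $\bar H$ as $\xi^2$, where
$\xi=\sin(\varphi/2)$ and $\varphi\in[0,\pi]$. An even trigonometric
polynomial in $\varphi$ is then a polynomial in $\bar H$. We use the same
symbol for the function and the operator.

\subsection{Two circuit primitives}

Let $\ket+$ be the uniform state of the training-index register.

\begin{lemma}[Polynomial filters]
\label{lem:poly}
Let $f_u$ be finitely many real even trigonometric polynomials of degree
at most $p$, with $\sum_uf_u^2\le1$. There is a unitary $U$ using $O(p)$
loss queries with $\bra{u,+}U\ket{0,+}=f_u$ for every $u$.
\end{lemma}

\begin{proof}
Put $W=(2\ket+\!\bra+-\I)O$. Since $O^2=\I$ and
$\bra+O\ket+=\I-2\bar H=\cos\varphi$, qubitization \cite{LowChuang}
gives $\bra+W^j\ket+=\cos j\varphi$ for every integer $j$.

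Let $z=e^{i\varphi}$. By the Fej\'er--Riesz theorem, one extra component
completes $(z^pf_u)_u$ to a vector polynomial $v(z)=\sum_{j=0}^qv_jz^j$
of degree $q\le2p$ with unit norm on $|z|=1$. We use the standard
factorization of such polynomials \cite{Vaidyanathan}. If $q\ge1$, the
norm condition gives $v_0\perp v_q$. With $P$ the projector onto $v_q$,
the polynomial $(\I-P+z^{-1}P)v(z)$ has unit norm and smaller degree. By
induction, $v(z)$ is a product of at most $2p$ factors $\I-P+zP$ applied
to a fixed unit vector. Prepare that vector, replace $z$ by $W$ in each
factor, and apply $W^{-p}$.
\end{proof}

\begin{lemma}[Amplification without restart]
\label{lem:amp}
Let $U$ be unitary and let $\Pi_0,\Pi_1$ be projectors. Suppose that
$Y=\Pi_1U\Pi_0$ is injective on the range of $\Pi_0$, with polar
decomposition $Y=VB$ there. There is a procedure that takes any state
$\rho$ on that range, halts with probability one, and returns
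$V\cC(\rho)V^\dagger$. Here $\cC$ is a channel whose Kraus operators are
functions of $B$. In expectation, the procedure uses $U$, $U^\dagger$,
and the two projectors $O(\Tr(\rho B^{-1}))$ times.
\end{lemma}

\begin{proof}
Apply $U$ and measure $\Pi_1$, stopping on success. Otherwise make
attempts $i=1,2,\ldots$ with the schedule of Ref.~\cite{BBHT}. In attempt
$i$, draw $j$ uniformly from $\{0,\ldots,m_i-1\}$, where
$m_i=\lceil(6/5)^i\rceil$. Apply
$[(2U\Pi_0U^\dagger-\I)(\I-2\Pi_1)]^j$ and measure $\Pi_1$ again.

Take an orthonormal eigenbasis of $B$. If $Bv=(\sin\alpha)v$, then
$Uv=\sin\alpha\,Vv+\cos\alpha\,v^\perp$ with $\Pi_1v^\perp=0$. By
Jordan's lemma the planes spanned by $Vv$ and $v^\perp$ are mutually
orthogonal and invariant, and the iterate rotates each by $2\alpha$.
(If $\sin\alpha=1$, the first measurement succeeds.) A failure leaves a
multiple of $v^\perp$ and a success leaves a multiple of $Vv$. The
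coefficient depends only on $\alpha$ and the transcript. Each halting
transcript therefore has a Kraus operator of the form $Vf(B)$.

In one plane, attempt $i$ succeeds with conditional probability
\[
\frac1{m_i}\sum_{j<m_i}\sin^2(2j\alpha)
\ge\frac12-\frac1{2m_i\sin2\alpha}.
\]
This is at least $1/4$ once $m_i\ge2/\sin2\alpha$. Since
$(3/4)(6/5)<1$, the attempts have expected total length
$O(1/\sin2\alpha)$. They are needed with probability $\cos^2\alpha$, so
the expected cost is $O(1/\sin\alpha)$. Averaging over the planes
proves the claim.
\end{proof}

\subsection{Loss windows and repair filters}

We need a polynomial that approximates $e^{-b\xi}$ in \emph{relative}
error on the whole spectrum.

\begin{lemma}[Exponential profile]
\label{lem:g}
For $b=2^L\ge2$ there is a positive even trigonometric polynomial $g$ of
degree $O(b\log b)$ with
$\bigl|\ln g(\varphi)+b|\sin(\varphi/2)|\bigr|\le2$ for all real
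$\varphi$.
\end{lemma}

\begin{proof}
For $0\le j\le L$ put $a_j=2^j/b$ and
$s_j=\sqrt{a_j^2+\sin^2(\varphi/2)}$. Let $\chi_j=b(s_j-s_{j+1})$ for
$j<L$, and let $\chi_L=bs_L$. Then $\sum_j\chi_j=bs_0$, which is within
$1$ of $b|\sin(\varphi/2)|$ on the real line.

In the strip $|\operatorname{Im}\varphi|\le a_j$ we have
$\operatorname{Re}\sin^2(\varphi/2)\ge-\sinh^2(a_j/2)\ge-a_j^2/2$, so
$\chi_j$ is analytic there. For $j<L$ we also have
$\operatorname{Re}(s_j+s_{j+1})\ge2a_j$, and hence
\[
|\chi_j|=\frac{3ba_j^2}{|s_j+s_{j+1}|}\le2ba_j.
\]
The bound $|\chi_L|\le2b$ follows from $|s_L|^2\le1+\cosh^2(1/2)$.

Shifting the contour bounds the $p$th Fourier coefficient of
$e^{-\chi_j}$ by $e^{2ba_j-a_j|p|}$. On the real line
$e^{-\chi_j}\ge e^{-2ba_j}$. Let $g_j$ be the Fourier truncation at
degree $p_j=\lceil4b+a_j^{-1}\ln(4b^2)\rceil$. Its relative error is at
most
\[
(2/a_j)\,e^{4ba_j-a_jp_j}\le1/(2b).
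\]
Thus $g_j>0$ and $|\ln g_j+\chi_j|\le1/b$. Take $g=\prod_jg_j$. The
errors sum to at most $(L+1)/b\le1$, and $\sum_jp_j=O(b\log b)$.
\end{proof}

Let $u$ range over $\{0,\pi/b,2\pi/b,\ldots,\pi\}$. Put
$\xi_u=\sin(u/2)$ and $\lambda_u=\sin(|\varphi-u|/2)$. For
$\varphi\in[0,\pi]$, the addition formula for the sine gives
\begin{equation}
|\xi-\xi_u|\le\lambda_u\le\sin\frac{\varphi+u}{2}.
\label{eq:lambda}
\end{equation}
Also $|\varphi-u|/\pi\le\lambda_u\le|\varphi-u|/2$. Hence
$\sum_ue^{-b\lambda_u}\le C$, and $b\lambda_u\le1$ for some $u$.

With positive constants $c_1,c_2$, define
\begin{align}
f_u&=c_1\left[g(\varphi-u)^2+g(\varphi+u)^2\right],&
\nu&=\sum_uf_u^2,& F_u&=f_u/\sqrt\nu,\nonumber\\
K_u&=c_2e^{b\xi_u}gf_u,& G&=\nu g^2.
\label{eq:filters}
\end{align}
The functions $f_u$ and $K_u$ are positive even trigonometric
polynomials of degree $O(b\log b)$. Lemma~\ref{lem:g} and
Eq.~\eqref{eq:lambda} give $f_u\asymp e^{-2b\lambda_u}$. Therefore
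$\nu\asymp1$, which proves Eq.~\eqref{eq:G}. They also give
$e^{-2-b\lambda_u}\le e^{b\xi_u}g\le e^{2+b\lambda_u}$. Consequently
\begin{equation}
K_u\le Ce^{-b|\xi-\xi_u|},\qquad
\sum_uF_u^2K_u^{-1}\le C\sum_ue^{-b\lambda_u}\le C.
\label{eq:windows}
\end{equation}
Choose universal $c_1$ and $c_2$ small enough that $\nu\le1$ and
$K_u\le1$.

\subsection{Proof of Theorem~\ref{thm:round}}

\emph{The reading.} Apply Lemmas~\ref{lem:poly} and \ref{lem:amp} to
$Y=\sum_u\ket u\otimes f_u$, and measure $u$. Here $B=\sqrt\nu\asymp\I$,
so the expected cost is $O(b\log b)$. The subnormalized state for
reading $u$ is
\[
\rho_u=F_u\,\cC_0(\rho)\,F_u,
\]
where the Kraus operators of $\cC_0$ are functions of $\bar H$. Since
$\sum_uF_u^2=\I$, this proves (i). It also shows that $\cC_0(G)=G$.

\emph{The repair.} Write $A_y=A_{x,y}$. Block-encode $K_u$ by
Lemma~\ref{lem:poly}, and apply Lemma~\ref{lem:amp} to $Y=K_uA_y$. The
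input projector is $A_y$ together with the initial ancilla state, and
its reflection takes two prediction queries. The map $Y$ is injective on
the range of $A_y$ because $K_u>0$. On that range,
\[
B_{u,y}=(A_yK_u^2A_y)^{1/2},\qquad V_{u,y}=K_uA_yB_{u,y}^{-1}.
\]
The ancillas end in a fixed state, and $\Phi_x(\rho)=\sum_u\rho_u'$ with
\[
\rho_u'=\sum_yV_{u,y}\,\cC_{u,y}(A_y\rho_uA_y)\,V_{u,y}^\dagger.
\]

\emph{Invariance.} For input $G$, the operator $\rho_u=f_u^2g^2$ is a
scalar multiple of $K_u^2$. The channel $\cC_{u,y}$ fixes
$A_yK_u^2A_y=B_{u,y}^2$, and
$V_{u,y}B_{u,y}^2V_{u,y}^\dagger=K_uA_yK_u$. Summing over $y$ gives
$\rho_u'=\rho_u$. Summing over $u$ gives $\nu g^2=G$, which is (iii).

\emph{Cost.} Let $B_u=\sum_yB_{u,y}$. Its square
$\sum_yA_yK_u^2A_y$ is the average of $K_u^2$ conjugated by the $k$
powers of $\sum_ye^{2\pi iy/k}A_y$. This gives the pinching inequality
$B_u^2\ge K_u^2/k$ \cite{Hayashi}. The square root is operator monotone
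and inversion reverses order, so $B_u^{-1}\le\sqrt k\,K_u^{-1}$. By
Eq.~\eqref{eq:windows},
\begin{equation}
\sum_{u,y}\Tr\!\left(A_y\rho_uA_yB_{u,y}^{-1}\right)
=\sum_u\Tr(\rho_uB_u^{-1})
\le\sqrt k\sum_u\Tr(\rho_uK_u^{-1})\le C\sqrt k.
\label{eq:cost}
\end{equation}
Lemma~\ref{lem:amp} now gives (ii).

\emph{One-round drift.} From $(A_yK_uA_y)^2\le B_{u,y}^2$ we obtain
$A_yK_uA_y\le B_{u,y}$. Therefore
\[
V_{u,y}^\dagger K_u^{-1}V_{u,y}
=B_{u,y}^{-1}A_yK_uA_yB_{u,y}^{-1}\le B_{u,y}^{-1}.
\]
The channel $\cC_{u,y}$ preserves the expectation of $B_{u,y}^{-1}$, so
Eq.~\eqref{eq:cost} bounds $\sum_u\Tr(\rho_u'K_u^{-1})$ by $C\sqrt k$.

Each of the families $(\rho_u)$ and $(\rho_u')$ defines a joint
distribution of the reading $u$ and an eigenvalue $\xi$ of $\Xi$. The
two distributions have the same $u$ marginal. By Eq.~\eqref{eq:windows},
both satisfy $\E e^{b|\xi-\xi_u|}\le C\sqrt k$. If $X\ge0$ and
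$\E e^X\le R$, Markov's inequality gives $\Prob[X>\ln R+h]\le e^{-h}$,
and so $(\E X^2)^{1/2}\le\ln R+\sqrt2$. Thus $\cL(\rho)$ and
$\cL(\Phi_x(\rho))$ are each within $C(\ln k)/b$ of
$(\E\xi_u^2)^{1/2}$. This proves (iv). \qed

\subsection{Proof of Theorem~\ref{thm:life}}
\label{app:life}

Condition on the test sequence, and let
$\Phi=\Phi_{x_{t-1}}\circ\cdots\circ\Phi_{x_1}$. By (i), $\Xi$ has the
same distribution in $\rho_t$ as in $\Phi(\rho_0)$. Let $P$ and $P'$
project onto $\Xi\le a$ and $\Xi>a+h$. Equation~\eqref{eq:G} gives
\[
P\rho_0P\le e^{\cD}2^{-n}P\le Ce^{\cD+2ba}2^{-n}G,\qquad
\Tr(P'G)\le C2^ne^{-2b(a+h)}.
\]
Since $\Phi$ is positive and fixes $G$, it follows that
$\Tr[P'\Phi(P\rho_0P)]\le Ce^{\cD-2bh}$. Purify $\rho_0$, dilate
$\Phi$ to an isometry, and split the purification with $P$ and $\I-P$.
The triangle inequality gives Eq.~\eqref{eq:tail}.

Now take the $L^2$ norm of Eq.~\eqref{eq:tail} with respect to the
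probability measure $2a\,da$ on $[0,1]$. The result is
\[
\sqrt{\Tr[(\Xi-h)_+^2\rho_t]}\le\cL(\rho_0)+Ce^{\cD/2-bh}.
\]
The left side is at least $\cL(\rho_t)-h$. Choosing
$h=(\cD/2+\ln b)/b$ proves the first bound in Eq.~\eqref{eq:life}.

For the second bound, apply (iv) conditionally on the user's history,
which we take to include the choice of the next input. Minkowski's
inequality over histories shows that the root loss of the averaged state
rises by at most $C(\ln k)/b$ per round, with or without feedback. \qed

\subsection{Erasures}
\label{app:erasure}

Let $\ket\Omega$ be maximally entangled between the replacement
subsystem and its partner. Apply Lemma~\ref{lem:amp} to
$Y=(K_u\otimes\I)(\I\otimes\ket\Omega)$, for which
$B^2=\Tr_{\rm lost}(K_u^2)/k$. Erasure sends $K_u^2$ to $kB^2$, and the
repair sends this to $k\Tr_{\rm partner}(YY^\dagger)=K_u^2$. Hence $G$ is
preserved. Averaging over the $k^2$ Weyl operators of the subsystem
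gives $B^2\otimes\I\ge K_u^2/k^2$. The cost estimate \eqref{eq:cost}
then holds with $k$ in place of $\sqrt k$.

\section{Lower Bounds on the Cost of Reuse}
\label{app:lower}

We first reduce to protocols that touch the model only through queries.
We then analyze two explicit instances.

\subsection{Hiding the model in a random subspace}

Let $J$ be a Haar-random isometry from $\cT=\mathbb C^d$ into
$S=\mathbb C^D$, and let $\mathsf W$ be a workspace. Consider a circuit
that starts in $Jv_0\otimes w_0$. It consists of $J$-independent
unitaries and $q$ gates of the form
\begin{equation}
U^J=JUJ^\dagger+(\I-JJ^\dagger)\otimes U_0,
\label{eq:gate}
\end{equation}
where $U$ is a unitary on $\cT\otimes\mathsf W$ and $U_0$ is a unitary on
$\mathsf W$. These may vary from gate to gate.

Its \emph{sealed} version acts on
$S\otimes S'\otimes\cT\otimes\mathsf W$, where $S'$ is a copy of $S$.
Let $\Omega$ be the maximally entangled state of $SS'$, with projector
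$\Pi$. The sealed circuit starts in $\Omega\otimes v_0\otimes w_0$,
keeps the $J$-independent unitaries, and replaces $U^J$ by
\begin{equation}
\widehat U=\Pi\otimes U+(\I-\Pi)\otimes U_0.
\end{equation}
Only these gates act on $\cT$.

\begin{lemma}[Sealing]
\label{lem:seal}
For every operator $0\le E\le\I$ on $\mathsf W$,
\[
\left|\sqrt{\E_J\langle E\rangle_J}
-\sqrt{\langle E\rangle_{\rm sealed}}\right|\le2q\sqrt{d/D}.
\]
\end{lemma}

\begin{proof}
For an operator $X$ on $S$ and $v\in\cT$, set
$L_J[(X\otimes\I)\Omega\otimes v]=XJv$. Extend $L_J$ linearly, and by the
identity on $\mathsf W$. Since
$\E[J^\dagger X^\dagger X'J]=D^{-1}\Tr(X^\dagger X')\I$, we have
$\E[L_J^\dagger L_J]=\I$. The map $L_J$ intertwines every
$J$-independent operator on $S\otimes\mathsf W$. It also satisfies
$U^JL_J=L_J\widehat U$ on the range of $\Pi$.

For $\psi$ in the kernel of $\Pi$,
\[
(U^JL_J-L_J\widehat U)\psi=J(U-U_0)J^\dagger L_J\psi.
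\]
Such vectors involve only traceless $X$. Unitary invariance gives
\[
\E(JJ^\dagger)^{\otimes2}
=\frac{d(dD-1)\,\I+d(D-d)\,\mathrm{SWAP}}{D(D^2-1)}.
\]
Together with invariance under unitaries on $\cT$, this yields, for
traceless $X$ and $X'$,
\[
\E\left[(J^\dagger XJ)^\dagger(J^\dagger X'J)\right]
=\frac{dD-1}{D^2-1}\,\frac{\Tr(X^\dagger X')}{D}\,\I.
\]
Hence $\E\|J^\dagger L_J\psi\|^2\le(d/D)\|\psi\|^2$.

The sealed states do not depend on $J$, so we may telescope over the
$q$ gates. The real final state is within $2q\sqrt{d/D}$ of $L_J$
applied to the sealed final state, in root-mean-square norm. Apply
$\sqrt E$ to both and use $\E[L_J^\dagger L_J]=\I$.
\end{proof}

\subsection{A common reduction}

Both instances live on a space $\cT$ of dimension $d\le2^{n/2}$. It
consists of a data register and one further qubit. The data register
carries a nonnegative integer observable $w$ that counts damage. Put
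$\theta=\arcsin\sqrt\tau+\Delta w$, where $\Delta\|w\|\le100r$. Then
$\theta\le\pi/4$. Controlled on $w$, the two training projectors $H_\pm$
project the qubit onto $\sin\theta\ket0\pm\cos\theta\ket1$. Thus
\[
\bar H=\sin^2\theta\otimes\ket0\!\bra0+\cos^2\theta\otimes\ket1\!\bra1
\ge\sin^2\theta\otimes\I.
\]
Changing $w$ by one changes a loss query by at most $2\Delta$ in norm.
The initial vector $v_0$ has $w=0$ and qubit state $\ket0$, so its loss
is $\tau$.

Embed this instance in $D=2^n$ dimensions, with model $Jv_0$ and
\[
H_\pm^J=JH_\pm J^\dagger+(\I-JJ^\dagger),\qquad
A_{x,y}^J=JA_{x,y}J^\dagger+\delta_{y,0}(\I-JJ^\dagger).
\]
All queries have the form \eqref{eq:gate}. So does the user's
measurement, written as a coherent copy of the label into a fresh
record register that the protocol cannot alter.

Suppose that a protocol has tolerance $r$ and makes at most $Q$ queries
in expectation, for every $J$. We may assume $1\le Q\le N^2kn/r$, since
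a larger $Q$ satisfies both theorems. Suppress all queries after the
first $q_0=\lceil Q/r^2\rceil$. By Markov's inequality this changes the
run with probability at most $r^2$, so it raises each root loss by at
most $r$.

Purify the truncated protocol. It becomes a circuit with $O(Nq_0)$ gates
of the form \eqref{eq:gate}. Each possible query is controlled by a flag,
and a counter records how many were made. The loss in a given round is
the probability of a workspace event after one additional loss query.
Since $n\ge C\ln(Nk/r)$ and $d/D\le2^{-n/2}$, the error in
Lemma~\ref{lem:seal} is at most $r$.

Apply the lemma to the loss in each round and to the counter divided by
$q_0$. The sealed circuit makes at most
$(\sqrt Q+r\sqrt{q_0})^2\le6Q$ queries in expectation. Whenever the
model is presented, it satisfies
\[
\bigl\langle\Pi\otimes\bar H+(\I-\Pi)\bigr\rangle\le(\sqrt\tau+3r)^2.
\]
The operator on the left dominates both $\I-\Pi$ and $\sin^2\theta$.
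Moreover, $\sin\theta\ge\sqrt\tau+\Delta w/\sqrt2$. Therefore, at every
presentation,
\begin{equation}
\langle\I-\Pi\rangle\le\frac1{14},\qquad
\langle w\rangle\le\frac{3\sqrt2\,r}{\Delta}.
\label{eq:sealed}
\end{equation}
It remains to bound from below the expected number of queries of a
sealed circuit that satisfies Eq.~\eqref{eq:sealed}.

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The instance.} Set
\[
\ell=4\left\lceil12+\frac{4\ln\Lambda}{\ln k}\right\rceil,\qquad
m=\left\lfloor\frac{\Lambda}{4\ell\ln k}\right\rfloor,\qquad
\Delta=\frac{70r}{m},\qquad \gamma=\frac4{3k}.
\]
The hypotheses give $\Lambda\ge C\ln k$. Hence $m\ge1$ and
$m=\Omega(\Lambda/\ln(k\Lambda))$. We also have $m\ell\le N/4$ and
$d=2k^{m\ell}\le2e^{n/4}\le2^{n/2}$. Since $\gamma\le k^{-1/2}$ and
$m\le\Lambda$, we have $m^2\gamma^{\ell/4}\le1$.

The data register consists of $m$ blocks, each with $\ell$ qudits of
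dimension $k$. Let $P_j$ project block $j$ onto the uniform superposition
of its computational basis, and let $w=\sum_j(\I-P_j)$. The test inputs
measure single qudits in the computational basis, block after block.
After a \emph{cycle} of $m\ell$ rounds they begin again.
Equation~\eqref{eq:sealed} gives $\langle w\rangle\le m/16$ at every
presentation.

\emph{The potential.} Fix a cycle that is followed by another round.
Once qudit $i$ of block $j$ has been measured in this cycle, let
$a_{j,i}$ project onto the event that its present value equals the
user's record. Define the cumulative-sum scores \cite{Page}
\[
\mu_{j,0}=0,\qquad
\mu_{j,i}=(\mu_{j,i-1}+4a_{j,i}-3)_+,\qquad
\mu_j^\ast=(\mu_{j,\ell}-\ell/4)_+.
\]
Let $\Psi$ be the sum of $\mu_j^\ast$ over the completed blocks, plus the
latest score $\mu_{j,i}$ of the block being read. This observable is
diagonal in the qudit values and the records. It commutes with all
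operations of the sealed circuit except loss queries.

\emph{Gain from predictions.} Immediately after a measurement,
$a_{j,i}=1$ on the range of $\Pi$. Thus
$\langle a_{j,i}\rangle\ge13/14$, and updating the score raises
$\langle\Psi\rangle$ by at least $5/7>2/3$. Completing a block lowers it
by at most $\ell/4$. Starting from zero, these updates contribute at
least $5m\ell/12$ over the cycle.

\emph{Scores of an intact block.} Let $\E_0$ and $\Prob_0$ refer to the
uniform superposition of block $j$. For any fixed records, the $a_{j,i}$
are then independent bits with mean $1/k$, and
\[
\E_0\,\gamma^{-(4a_{j,i}-3)}=\tfrac34+(1-1/k)\gamma^3\le1.
\]
The score $\mu_{j,i}$ is the largest partial sum of the increments
$4a-3$, read backward from $i$ and including the empty sum. The maximal
inequality for nonnegative supermartingales gives
$\Prob_0[\mu_{j,i}\ge h]\le\gamma^h$. Since $\gamma\le2/3$, for every
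integer $h\ge0$,
\begin{equation}
\E_0\,\mu_{j,i}\le2,\qquad
\E_0(\mu_{j,i}-h)_+^2\le\sum_{p\ge1}(2p-1)\gamma^{h+p}
\le15\gamma^{h+1}.
\label{eq:moments}
\end{equation}

\emph{Effect of one query.} For each $j$, a loss query can be written as
$O_1+P_j(O_0-O_1)$. Here $O_0$ and $O_1$ act trivially on block $j$ and
the records, and $\|O_0-O_1\|\le2\Delta$. For a score $\mu$ of block $j$,
\[
\|[O,\mu]\|\le2\Delta\|[P_j,\mu]\|
\le2\Delta\|\mu P_j\|=2\Delta\sqrt{\E_0\,\mu^2}.
\]
Use Eq.~\eqref{eq:moments} with $h=0$ for the current block and
$h=\ell/4$ for the completed blocks. This gives
\[
\|[O,\Psi]\|\le2\Delta\sqrt{15\gamma}\left(1+m\gamma^{\ell/8}\right)
\le\frac{18\Delta}{\sqrt k}.
\]
Controls do not increase this norm. A query whose flag is set with
probability $p$ therefore changes $\langle\Psi\rangle$ by at most
$18p\Delta/\sqrt k$.

\emph{End of the cycle.} A positive operator $\mu$ satisfies
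$\mu\le2P_j\mu P_j+2(\I-P_j)\mu(\I-P_j)$. Since
$0\le\mu_j^\ast\le\ell$ and $\ell\ge48$, the potential at the first
presentation after the cycle obeys
\[
\langle\Psi\rangle\le4m+2\ell\langle w\rangle
\le\frac{m\ell}{12}+\frac{m\ell}{8}=\frac{5m\ell}{24}.
\]
The loss queries between the first measurement of the cycle and this
presentation must therefore remove at least $5m\ell/24$. Their expected
number is at least $m\ell\sqrt k/(90\Delta)$.

Cycles followed by another round cover at least $N/2$ rounds. Hence
$6Q\ge N\sqrt k/(180\Delta)$. This gives $Q/N=\Omega(\sqrt k\,m/r)$,
which is Eq.~\eqref{eq:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:feedback}}

Let the data register have basis $\ket w$ for $w=0,\ldots,N$, and put
$\Delta=100r/N$. Then $d=2(N+1)\le2^{n/2}$, and Eq.~\eqref{eq:sealed}
gives $\langle w\rangle<0.043N$ at every presentation.

In each odd round, the user measures the parity of $w$ and obtains a bit
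$c$. In the next round, the user measures the reflection $X_c$. It
exchanges $\ket w$ with $\ket{w+1}$ for each $w<N$ of parity $c$, and
fixes any unmatched endpoint. With $c$ read from the user's record, put
\[
\zeta=X_cwX_c-w.
\]
This is a Hermitian contraction that anticommutes with $X_c$.

The protocol is streaming. Every operation of an odd round therefore
commutes with $w$, and every operation of the next round commutes with
$w+\zeta/2$. In particular, $w$ changes by at most one in each pair of
rounds and never reaches $N$.

At the start of an even round, the parity of $w$ equals $c$ with
probability at least $13/14$. Thus $\langle\zeta\rangle\ge6/7$. Let $y$
be the record of this round and put $a=(-1)^yX_c$. Immediately after the
measurement, $\langle a\rangle\ge6/7$ for the same reason. Only loss
queries change $\langle a\rangle$ during the rest of the round, each by
at most $2\Delta$. If the round makes $q$ queries in expectation, it
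ends with $1-\langle a\rangle\le1/7+2\Delta q$.

Anticommuting Hermitian contractions satisfy
$\langle\zeta\rangle^2+\langle a\rangle^2\le1$. At the end of the round,
therefore, $\langle\zeta\rangle\le\sqrt{2/7+4\Delta q}$. Since
$\langle w+\zeta/2\rangle$ is conserved, $\langle w\rangle$ has risen by
at least
\[
\frac37-\sqrt{\frac1{14}+\Delta q}.
\]
There are at least $(N-2)/2$ pairs followed by another round. Suppose
that $\Delta q$ averages at most $1/60$ over them. By concavity of the
square root, $\langle w\rangle\ge0.065(N-2)>0.043N$ at the next
presentation, a contradiction. Hence $6Q\ge(N-2)/(120\Delta)$, and
$Q/N=\Omega(N/r)$. \qed

\begin{thebibliography}{99}

\bibitem{Ye} Q.~Ye, S.~Geng, Z.~Han, W.~Li, L.-M.~Duan, and D.-L.~Deng,
Quantum automated learning with provable and explainable trainability,
arXiv:2502.05264 (2025).

\bibitem{WangLiu} J.~Wang and J.-P.~Liu, Post-selection-free quantum
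automated learning, arXiv:2610.08219 (2026).

\bibitem{YLC} T.~J.~Yoder, G.~H.~Low, and I.~L.~Chuang, Fixed-point
quantum search with an optimal number of queries, Phys.\ Rev.\ Lett.\
\textbf{113}, 210501 (2014).

\bibitem{CMSZ} A.~Chiesa, F.~Ma, N.~Spooner, and M.~Zhandry, Post-quantum
succinct arguments: breaking the quantum rewinding barrier, FOCS 2021,
arXiv:2103.08140.

\bibitem{MW} C.~Marriott and J.~Watrous, Quantum Arthur--Merlin games,
Comput.\ Complexity \textbf{14}, 122 (2005).

\bibitem{LMS} A.~Lombardi, F.~Ma, and N.~Spooner, Post-quantum zero
knowledge, revisited (or: how to do quantum rewinding undetectably),
FOCS 2022.

\bibitem{BBK} N.~Bitansky, Z.~Brakerski, and Y.~T.~Kalai, Constructive
post-quantum reductions, CRYPTO 2022, arXiv:2203.02314.

\bibitem{Farhi} E.~Farhi, D.~Gosset, A.~Hassidim, A.~Lutomirski,
D.~Nagaj, and P.~Shor, Quantum state restoration and single-copy
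tomography for ground states of Hamiltonians, Phys.\ Rev.\ Lett.\
\textbf{105}, 190503 (2010).

\bibitem{ChenKing} C.-F.~Chen and R.~King, Catalytic tomography of ground
states, arXiv:2512.10247 (2025).

\bibitem{JLL} J.~Jiang, J.~Leng, and L.~Lin, Predicting properties of
quantum thermal states from a single trajectory, arXiv:2602.12539 (2026).

\bibitem{ChenGilyen} C.-F.~Chen and A.~Gily\'en, Efficiently estimating
quantum thermal properties from exponentially fewer samples,
arXiv:2603.16845 (2026).

\bibitem{CJLY} H.~Chen, J.~Jiang, B.~Li, and L.~Ying, Thermal expectation
estimation via single-trajectory Gibbs sampling with non-destructive
measurements, arXiv:2603.21595 (2026).

\bibitem{Neal} R.~M.~Neal, Slice sampling, Ann.\ Statist.\ \textbf{31},
705 (2003).

\bibitem{Temme} K.~Temme, T.~J.~Osborne, K.~G.~Vollbrecht, D.~Poulin, and
F.~Verstraete, Quantum Metropolis sampling, Nature \textbf{471}, 87
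(2011).

\bibitem{Moussa} J.~E.~Moussa, Low-depth quantum Metropolis algorithm,
arXiv:1903.01451 (2019).

\bibitem{Petz} A.~Gily\'en, S.~Lloyd, I.~Marvian, Y.~Quek, and
M.~M.~Wilde, Quantum algorithm for Petz recovery channels and pretty good
measurements, Phys.\ Rev.\ Lett.\ \textbf{128}, 220502 (2022).

\bibitem{BBHT} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp, Tight
bounds on quantum searching, Fortschr.\ Phys.\ \textbf{46}, 493 (1998).

\bibitem{Ambainis} A.~Ambainis, Quantum lower bounds by quantum
arguments, J.\ Comput.\ Syst.\ Sci.\ \textbf{64}, 750 (2002).

\bibitem{Aaronson} S.~Aaronson, Quantum copy-protection and quantum
money, CCC 2009.

\bibitem{LowChuang} G.~H.~Low and I.~L.~Chuang, Hamiltonian simulation by
qubitization, Quantum \textbf{3}, 163 (2019).

\bibitem{Vaidyanathan} P.~P.~Vaidyanathan, \emph{Multirate Systems and
Filter Banks} (Prentice Hall, 1993).

\bibitem{Hayashi} M.~Hayashi, Optimal sequence of quantum measurements in
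the sense of Stein's lemma in quantum hypothesis testing, J.\ Phys.\ A
\textbf{35}, 10759 (2002).

\bibitem{Page} E.~S.~Page, Continuous inspection schemes, Biometrika
\textbf{41}, 100 (1954).

\end{thebibliography}

\end{document}
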